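# Informativity of scarce state and gradient samples for stabilizing systems with a known number of unstable eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware controller inference stabilizes a system from few state samples once gradient samples have revealed the left eigenspace of all $r$ unstable eigenvalues. This work asks which other data give such a guarantee, and answers the question for all exact data sets with fewer samples than the state dimension $N$. One linear time-invariant controller stabilizes all models that explain the data and have $r$ unstable eigenvalues if and only if the unstable dynamics split into two parts. The gradient samples expose one part exactly, and the sampled inputs can stabilize it. The state samples show how to actuate the other part exactly. Knowing all eigenvalues up to any positive tolerance does not relax this condition. Exact actuation needs no adjoints but benefits from memory: without gradient samples, a generic system with $p\ge2$ inputs requires $r+\lfloor (N-r)/p\rfloor+1$ state samples for dynamic feedback and at least $N-p+2$ for static feedback. The condition can be tested in polynomial time, whereas the corresponding question for static feedback is NP-hard.

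## 1 Introduction

A controller that is inferred from scarce data comes with a guarantee only if it stabilizes every model that the data and the prior knowledge leave possible. Werner and Peherstorfer [1] obtain such a guarantee from $r$ state samples by projecting onto the left eigenspace of the unstable eigenvalues, which they compute from gradient samples. The prior knowledge behind the guarantee is that no unstable eigenvalue has been missed, that is, $r$ is known. This raises a converse question: given $r$, exactly which state and gradient samples guarantee stabilization? In particular, do they have to contain the left eigenspace?

Without prior knowledge, informative state samples must span the state space [2]. Fewer samples suffice if all trajectories stay in a subspace [3]. The closest exact characterization is due to Shakouri et al. [4], who take stabilizability as the prior. They show that rank-deficient state samples must then span an invariant subspace that contains all input directions. For controllable systems, each of these results needs $N$ samples. Bounds and structural constraints on the system matrices are treated in [5, 6]. Sufficient sample sizes for methods based on estimated unstable subspaces are derived in [7, 8], with guarantees that involve more than the eigenvalues. Related limits of matrix-vector products are studied in [9, 10], and [11] shows that memory helps to stabilize pairs of systems simultaneously. We are not aware of an earlier necessary and sufficient condition that accounts for gradient samples or for prior knowledge of eigenvalues.

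We give such a condition for all data sets with fewer than $N$ samples in total, and this range is sharp. The main step is a converse to partial stabilization: a controller with a guarantee cannot move any eigenvalue that the data leave undetermined. This leaves two mechanisms. One is sensing the left eigenspace as in [1], for which typically a single state sample turns out to suffice. The other is actuating the right eigenspace through a controller with memory. The characterization yields a design procedure and sharp sample counts.

## 2 Preliminaries

### 2.1 Stabilizing systems with dynamic state feedback

Consider models
$$x^+=Ax+Bu,\qquad A\in\mathbb R^{N\times N},\quad B\in\mathbb R^{N\times p},$$
where $x^+$ is the next state in discrete time and the derivative in continuous time. An eigenvalue is stable if it lies in the open unit disc or the open left half-plane, respectively, and unstable otherwise. Eigenvalues are counted with algebraic multiplicity, whether or not they are excitable. The characteristic polynomial of $A$ is $\chi_A$.

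A *controller* is a real system of any finite order,
$$\zeta^+=A_c\zeta+B_cx,\qquad u=C_c\zeta+D_cx,$$
with transfer function $K(z)=D_c+C_c(zI-A_c)^{-1}B_c$. It is *static* if its order is zero. It stabilizes $(A,B)$ if
$$A_{\rm cl}=\begin{bmatrix}A+BD_c&BC_c\\ B_c&A_c\end{bmatrix}$$
has only stable eigenvalues.

As in [1], the pair $(A,B)$ may be the linearization of a nonlinear system at a steady state. A smooth time-invariant closed loop is locally exponentially stable exactly when its linearization is stable. Our results therefore also describe local exponential stabilization by smooth time-invariant controllers, given exact samples of the linearization.

### 2.2 Problem formulation

The data consist of $T$ state samples and $q$ gradient samples,
$$X_+=AX_-+BU_-,\qquad Y_+=A^{\mathsf T}Y_-,\tag{1}$$
with $X_\pm\in\mathbb R^{N\times T}$, $U_-\in\mathbb R^{p\times T}$ and $Y_\pm\in\mathbb R^{N\times q}$. Let $\Sigma$ be the set of all $(A,B)$ that satisfy (1).

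Fix $r\ge1$, and let $\mathcal P_r$ be the set of monic real polynomials of degree $N$ with exactly $r$ unstable roots. A *spectral prior* $\mathcal P$ is either $\mathcal P_r$ or an open set of monic real polynomials contained in $\mathcal P_r$. Open priors can express spectral gaps or arbitrarily tight enclosures of all eigenvalues. We put
$$\Sigma_{\mathcal P}=\{(A,B)\in\Sigma:\chi_A\in\mathcal P\}$$
and assume that this set is not empty. The data are *informative* if one controller stabilizes all models in $\Sigma_{\mathcal P}$. We seek to decide informativity and to construct such a controller.

## 3 Inferring controllers from state and gradient samples

### 3.1 Sensing and actuating unstable dynamics

Define
$$\mathcal D=\operatorname{im}\begin{bmatrix}X_-\\U_-\end{bmatrix},\qquad \mathcal Z=\{x:(x,0)\in\mathcal D\},\qquad \mathcal Y=\operatorname{im}Y_-.$$
The data determine $[A\;B]$ on $\mathcal D$, $A$ on $\mathcal Z$, and $A^{\mathsf T}$ on $\mathcal Y$. A *data path* of length $\ell\le\infty$ is a sequence with
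$$x_0=0,\qquad (x_j,u_j)\in\mathcal D,\qquad x_{j+1}=Ax_j+Bu_j\qquad(0\le j<\ell).$$
This algebraic notion is used in continuous time as well. We need three subspaces:

- $\mathcal W$ is the largest $A^{\mathsf T}$-invariant subspace in $\mathcal Y$.
- $\mathcal V$ is the largest $A$-invariant subspace in $\mathcal Z$.
- $\mathcal R$ is the set of end points of finite data paths.

They depend only on the data, because they are reached within $N$ steps by the monotone recursions
$$\begin{aligned}
\mathcal W_0&=\mathbb R^N,&\mathcal W_{j+1}&=\{Y_-a:Y_+a\in\mathcal W_j\},\\
\mathcal V_0&=\mathbb R^N,&\mathcal V_{j+1}&=\{X_-a:U_-a=0,\ X_+a\in\mathcal V_j\},\\
\mathcal R_0&=\{0\},&\mathcal R_{j+1}&=\{X_+a:X_-a\in\mathcal R_j\}.
\end{aligned}\tag{2}$$

Let $W$ be an orthonormal basis matrix of $\mathcal W$. The data determine $\widehat A$ and $\widehat B$ in
$$W^{\mathsf T}A=\widehat AW^{\mathsf T},\qquad \widehat B=W^{\mathsf T}X_+-\widehat AW^{\mathsf T}X_-=W^{\mathsf T}BU_-.$$
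Let $r_{\mathcal W}$ be the number of unstable eigenvalues of $\widehat A$.

A data path that ends in $\mathcal V$ can be continued with zero input, so $\mathcal V\cap\mathcal R$ is $A$-invariant. The same holds for $\mathcal W^\perp$. Let $\mathcal S$ be the unstable spectral subspace of the restriction of $A$ to $\mathcal V\cap\mathcal R\cap\mathcal W^\perp$. It is also determined by the data.

**Theorem 1.** *Let $T+q<N$, and let $\mathcal P$ be any spectral prior. The data are informative if and only if*

1. *the pair $(\widehat A,\widehat B)$ is stabilizable, and*
2. *$r_{\mathcal W}+\dim\mathcal S=r$.*

*For arbitrary $T$ and $q$, these conditions imply that Algorithm 1 returns a controller of order at most $T$ that stabilizes every model in $\Sigma_{\mathcal P_r}$.*

The gradient samples provide coordinates $W^{\mathsf T}x$ that sense $r_{\mathcal W}$ unstable modes exactly. The state samples provide inputs that steer exactly into $\mathcal S$. Condition 2 says that these two mechanisms account for all unstable modes. The setting of [1] corresponds to $r_{\mathcal W}=r$. The conditions depend on $\mathcal P$ only through $r$, so accurate enclosures of all $N$ eigenvalues are worth no more than this one number.

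We prove necessity in Section 3.2 and sufficiency in Section 3.3.

### 3.2 Describing all controllers with a guarantee

We first remove untested input directions. Let $Q$ be an orthonormal basis matrix of $\operatorname{im}U_-$. If $(A,B')$ explains the data with inputs $Q^{\mathsf T}U_-$, then $(A,B'Q^{\mathsf T})$ explains the original data. A controller that stabilizes all of $\Sigma_{\mathcal P}$ thus solves the reduced problem when its output is multiplied by $Q^{\mathsf T}$. In particular, informativity implies that
$$(A,BU_-)\text{ is stabilizable for all }(A,B)\in\Sigma_{\mathcal P},\tag{3}$$
and so $U_-\neq0$. The reduction preserves static controllers and does not change the conditions of Theorem 1. In this subsection, we may therefore assume that $U_-$ has full row rank $p\ge1$.

Fix $(A,B)\in\Sigma_{\mathcal P}$. Let $E\in\mathbb R^{N\times m}$ be a basis matrix of $\mathcal Y^\perp$, and let $[C\;D]$ have kernel $\mathcal D$. The difference $[\delta A\;\delta B]$ of two models in $\Sigma$ vanishes on $\mathcal D$ and satisfies $Y_-^{\mathsf T}\delta A=0$. Hence $Y_-^{\mathsf T}\delta B\,U_-=0$, and so $Y_-^{\mathsf T}\delta B=0$. It follows that
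$$\Sigma=\{(A+E\Delta C,\;B+E\Delta D):\Delta\text{ real}\}.$$
Since $\ker C=\mathcal Z$ has dimension at most $T-p$, the assumption $T+q<N$ gives
$$\operatorname{rank}E+\operatorname{rank}C\ge(N-q)+(N-T+p)\ge N+p+1.\tag{4}$$

Given a controller, put
$$X(z)=(zI-A-BK(z))^{-1}E,\qquad U(z)=K(z)X(z).$$
The unknown block $\Delta$ is connected in feedback to
$$G(z)=C(zI-A)^{-1}E\quad\text{in open loop},\qquad G_{\rm cl}(z)=CX(z)+DU(z)\quad\text{in closed loop}.$$
Their difference is
$$G_{\rm cl}(z)-G(z)=\big(C(zI-A)^{-1}B+D\big)U(z),\tag{5}$$
which has rank at most $p$.

**Theorem 2.** *Let $T+q<N$, and let $U_-$ have full row rank. A controller stabilizes all models in $\Sigma_{\mathcal P}$ if and only if it stabilizes $(A,B)$ and $G_{\rm cl}=G$. In this case, the ratio of the closed-loop and open-loop characteristic polynomials is the same for all models in $\Sigma$.*

Every controller with a guarantee is thus a partial pole placement. It removes one fixed list of eigenvalues, inserts another, and keeps the rest. This is a converse to [1, Lem. 1]. The proof builds on the following classical result.

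**Proposition 1** (Kimura [12]). *Let $(\bar A,\bar E,\bar C)$ be a real, controllable and observable triple of order $n$ with $\operatorname{rank}\bar E+\operatorname{rank}\bar C>n$. Then the polynomials $\chi_{\bar A+\bar E\Delta\bar C}$ with real $\Delta$ are dense in the monic real polynomials of degree $n$.*

The next lemma shows that this freedom persists under an additional constraint on $\Delta$. We will use the constraint to force an unstable closed-loop eigenvalue.

**Lemma 1.** *Let $(\bar A,\bar E,\bar C)$ be a real minimal realization of $G$, with order $n$ and $m$ inputs, such that*
$$\operatorname{rank}\bar E+\operatorname{rank}\bar C\ge n+p+1.\tag{6}$$
*Let $z$ and $\mu_0$ be real numbers that are not eigenvalues of $\bar A$. Let $\Gamma$ be a real matrix with*
$$1\le\operatorname{rank}(\Gamma-G(z))\le p,\qquad \operatorname{rank}(\Gamma-G(\mu_0))\ge2.$$
*Then the polynomials $\chi_{\bar A+\bar E\Delta\bar C}$ with real $\Delta$ and $\det(I-\Delta\Gamma)=0$ are dense in the monic real polynomials of degree $n$.*

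*Proof.* For $\mu\in\mathbb C$, define the subspace
$$\mathcal B_\mu=\{d\in\mathbb C^m:(\mu I-\bar A)x=\bar Ed\text{ and }\bar Cx=\Gamma d\text{ for some }x\in\mathbb C^n\}.$$
If $\mu$ is not an eigenvalue of $\bar A$, then $\mathcal B_\mu=\ker(\Gamma-G(\mu))$.

We first show that every $\mathcal B_\mu$ is a proper subspace. For $\mu=z$, this holds by assumption. Suppose that $\mathcal B_\mu=\mathbb C^m$ for some $\mu\ne z$. For $d\in\ker(\Gamma-G(z))$, take $x$ as in the definition of $\mathcal B_\mu$ and put $x_z=(zI-\bar A)^{-1}\bar Ed$. Then
$$\bar C(x-x_z)=0,\qquad(\mu I-\bar A)(x-x_z)=(z-\mu)x_z.$$
Thus $x_z\in(\mu I-\bar A)\ker\bar C$. The vectors $x_z$ fill a space of dimension at least $\operatorname{rank}\bar E-p$. Hence $\operatorname{rank}\bar E-p\le n-\operatorname{rank}\bar C$, which contradicts (6).

Some $2\times2$ minor of $\Gamma-G(\mu)$ is nonzero at $\mu_0$. Therefore $\dim\mathcal B_\mu\le m-2$ for all $\mu$ outside a finite set that includes the eigenvalues of $\bar A$. The pairs $(\mu,d)$ with such $\mu$ and $d\in\mathcal B_\mu$ form a variety of dimension at most $m-1$. Its projection to $\mathbb C^m$ lies in a proper algebraic subset. Adding the finitely many remaining proper subspaces shows that $\bigcup_\mu\mathcal B_\mu$ lies in a proper algebraic subset, too.

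Sylvester's rank inequality and (6) give $\operatorname{rank}G(z)\ge p+1$, so $\Gamma\ne0$. Since $\mathbb R^m$ lies in no proper algebraic subset of $\mathbb C^m$, there is a real $d$ outside all $\mathcal B_\mu$ with $g=\Gamma d\ne0$. Put
$$\Delta_0=\frac{dg^{\mathsf T}}{g^{\mathsf T}g},\qquad\Pi=I-\frac{gg^{\mathsf T}}{g^{\mathsf T}g}.$$
The triple $(\bar A+\bar E\Delta_0\bar C,\bar E,\Pi\bar C)$ is controllable. An unobservable eigenvector $x$ with eigenvalue $\mu$ would satisfy
$$\bar Cx=\alpha g,\qquad(\mu I-\bar A)x=\alpha\bar Ed$$
for some $\alpha\in\mathbb C$. The case $\alpha=0$ contradicts the observability of $(\bar A,\bar C)$, and $\alpha\ne0$ gives $d\in\mathcal B_\mu$. The triple is thus observable.

Since $\operatorname{rank}\bar E+\operatorname{rank}\Pi\bar C\ge n+p>n$, Proposition 1 shows that the matrices $\Delta=\Delta_0+\Delta_1\Pi$ with real $\Delta_1$ produce a dense set of polynomials. All of them satisfy $\Delta\Gamma d=d$. ∎

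*Proof of Theorem 2.* The closed-loop matrix of the model with parameter $\Delta$ is
$$A_{\rm cl}(\Delta)=A_{\rm cl}+\begin{bmatrix}E\\0\end{bmatrix}\Delta\begin{bmatrix}C+DD_c&DC_c\end{bmatrix}.$$
The matrix determinant lemma gives
$$\chi_{A+E\Delta C}=\chi_A\det(I-\Delta G),\qquad\chi_{A_{\rm cl}(\Delta)}=\chi_{A_{\rm cl}}\det(I-\Delta G_{\rm cl}).\tag{7}$$
If $G_{\rm cl}=G$, then $\chi_{A_{\rm cl}(\Delta)}\,\chi_A=\chi_{A_{\rm cl}}\,\chi_{A+E\Delta C}$, which is the claim about the ratio. If also $A_{\rm cl}$ is stable and $A+E\Delta C$ has $r$ unstable eigenvalues, then counting unstable roots on both sides shows that $A_{\rm cl}(\Delta)$ is stable.

Conversely, let $A_{\rm cl}$ be stable and $G_{\rm cl}\ne G$. We construct a model in $\Sigma_{\mathcal P}$ that is not stabilized.

Reduce $(A,E,C)$ to a minimal realization $(\bar A,\bar E,\bar C)$ of order $n$. Restricting to the reachable subspace preserves $\operatorname{rank}E$ and lowers $\operatorname{rank}C$ by at most the number of removed states. Factoring out the unobservable subspace does the same with the roles exchanged. Thus (4) implies (6). By (7),
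$$\chi_{A+E\Delta C}=\varphi\,\chi_{\bar A+\bar E\Delta\bar C}$$
with the fixed polynomial $\varphi=\chi_A/\chi_{\bar A}$.

The set of monic $\pi$ with $\varphi\pi\in\mathcal P$ has an interior point. If $\mathcal P$ is open, then $\chi_{\bar A}$ is one. If $\mathcal P=\mathcal P_r$, take a polynomial with as many unstable roots as $\chi_{\bar A}$ and no root on the stability boundary.

Fix a real $\mu_0$ that is not an eigenvalue of $\bar A$. By (6), $\operatorname{rank}G(\mu_0)\ge2$. We have $G_{\rm cl}(z)\to0$ as $z\to\infty$, and (5) is a nonzero rational function of rank at most $p$. Hence $\Gamma=G_{\rm cl}(z)$ satisfies the assumptions of Lemma 1 for every sufficiently large real $z>1$.

The lemma yields a model in $\Sigma_{\mathcal P}$ with $\det(I-\Delta G_{\rm cl}(z))=0$. By (7), its closed loop has the eigenvalue $z$, which is unstable in both time settings. ∎

*Proof of necessity in Theorem 1.* Condition 1 follows from (3), because $(\widehat A,\widehat B)$ is a quotient of $(A,BU_-)$.

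For condition 2, take a controller that stabilizes all of $\Sigma_{\mathcal P}$. The functions $X(z)$ and $U(z)$ are strictly proper, and their poles are eigenvalues of the stable matrix $A_{\rm cl}$. Put
$$F(z)=X(z)-(zI-A)^{-1}E=(zI-A)^{-1}BU(z).$$
By Theorem 2 and (5), $CF+DU=0$. The columns of $(F(z),U(z))$ thus lie in the complexification of $\mathcal D$.

Expand $F=\sum_{j\ge0}F_jz^{-j-1}$ and $U=\sum_{j\ge0}U_jz^{-j-1}$. Then $F_0=0$ and $F_{j+1}=AF_j+BU_j$, so the coefficients form data paths column by column. The columns of $F(z)$ therefore lie in the complexification of $\mathcal R$.

Let $P$ be the real spectral projector of $A$ for the unstable eigenvalues. For each $k\ge0$, the residues of $z^k(F(z),U(z))$ at these eigenvalues sum to $(-PA^kE,0)$. Residues inherit the two inclusions above, so
$$\operatorname{im}PA^kE\subseteq\mathcal Z\cap\mathcal R.$$
The spaces $\operatorname{im}A^kE$ span the smallest $A$-invariant subspace containing $\mathcal Y^\perp$, which is $\mathcal W^\perp$. Hence $P\mathcal W^\perp\subseteq\mathcal Z\cap\mathcal R$.

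The space $P\mathcal W^\perp$ is the unstable spectral subspace of $A$ on $\mathcal W^\perp$ and has dimension $r-r_{\mathcal W}$. Being invariant and contained in $\mathcal Z$, it lies in $\mathcal V$. It therefore equals $\mathcal S$. ∎

### 3.3 Computational approach for controller inference

The controller simulates the part of its own effect that the data predict exactly and subtracts it from the measured state, as in internal model control. This creates a virtual input that acts only in $\mathcal S$. Steps 2 and 3 adapt the controllability subspaces of geometric control [13]. Step 4 combines partial pole placement [1, 14] with Wielandt deflation.

**Algorithm 1** (Controller inference by sensing and actuation).

1. Use (2) to compute $W$, $\widehat A$, $\widehat B$, an orthonormal basis matrix $S$ of $\mathcal S$, and $A_S$ with $AS=SA_S$.
2. Compute the limit $\mathcal E$ of $\mathcal E_0=\mathcal R$, $\mathcal E_{j+1}=\mathcal R\cap\{X_-a:X_+a\in\mathcal E_j\}$, and an orthonormal basis matrix $Z$ of $\mathcal E$.
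3. Find $\Theta$ and a stable $H$ with $X_-\Theta=Z$ and $X_+\Theta=ZH$.
4. Choose $\widehat K$ such that $\widehat A+\widehat B\widehat K$ is stable, and put $L=-A_S-\frac12I$.
5. With $\xi=x-Z\zeta$, return
$$\zeta^+=H\zeta-Z^{\mathsf T}SLS^{\mathsf T}\xi,\qquad u=U_-\big(\Theta\zeta+\widehat KW^{\mathsf T}\xi\big).$$

If $\mathcal S=\{0\}$, then $\zeta$ can be dropped. What remains is a static gain of the form used in [1].

*Proof of sufficiency in Theorem 1.* The space $\mathcal E$ consists of the states that lie on infinite data paths. Thus
$$\mathcal S\subseteq\mathcal V\cap\mathcal R\subseteq\mathcal E\subseteq\operatorname{im}X_-,$$
and the controller has order at most $T$.

To carry out Step 3, choose $\Theta_0$ and $H_0$ with $X_-\Theta_0=Z$ and $X_+\Theta_0=ZH_0$. They exist because $\mathcal E$ is a fixed point of its recursion. Let $\Theta_1$ be a basis matrix of $\{a:X_-a=0,\ X_+a\in\mathcal E\}$, and write $X_+\Theta_1=ZH_1$.

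A step of an infinite data path from the state $Z\zeta$ uses a coefficient vector $a=\Theta_0\zeta+\Theta_1w$ and leads to $Z(H_0\zeta+H_1w)$. All of $\mathcal E$ is reached from zero in this way, so $(H_0,H_1)$ is controllable. Choose $J$ such that $H=H_0+H_1J$ is stable, and set $\Theta=\Theta_0+\Theta_1J$.

Now let $(A,B)\in\Sigma_{\mathcal P_r}$. From $AZ+BU_-\Theta=ZH$ and $ZZ^{\mathsf T}S=S$, we obtain
$$\xi^+=\big(A+BU_-\widehat KW^{\mathsf T}+SLS^{\mathsf T}\big)\xi.$$
This matrix leaves the subspaces $\mathcal S\subseteq\mathcal W^\perp$ invariant. It acts as $-\frac12I$ on $\mathcal S$, as $A$ on $\mathcal W^\perp/\mathcal S$, and as $\widehat A+\widehat B\widehat K$ on $\mathbb R^N/\mathcal W^\perp$. The middle block has $r-r_{\mathcal W}-\dim\mathcal S=0$ unstable eigenvalues, so all three blocks are stable. In the coordinates $(\xi,\zeta)$, the closed loop is block triangular with the additional stable block $H$. ∎

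## 4 Counting state and gradient samples

### 4.1 Smallest informative data sets

The result [1, Cor. 1] provides $r$ suitably chosen state samples. Gradient samples that span the left eigenspace also determine $\widehat A$, and using this lowers the count.

**Corollary 1.** *Let $(A,B)$ be stabilizable, and let $\gamma$ be the largest geometric multiplicity of an unstable eigenvalue of $A$. Informative data always have $T\ge\gamma$. If $\mathcal Y$ contains the unstable spectral subspace of $A^{\mathsf T}$, then $T=\gamma$ state samples are informative for almost all $U_-$ and all $X_-$.*

*Proof.* For each unstable $\lambda$, let the rows of $W_\lambda$ be a basis of the left eigenvectors. By the Hautus test, $W_\lambda B$ has full row rank, and $(A,BU_-)$ is stabilizable if and only if all $W_\lambda BU_-$ have full row rank. This is impossible for $T<\gamma$, so (3) gives the lower bound. For $T=\gamma$, it holds outside a proper algebraic set of matrices $U_-$. Condition 1 then holds, and $r_{\mathcal W}=r$ gives condition 2. ∎

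With fewer than $r$ gradient samples, the count changes abruptly. Define the nondecreasing function
$$\tau(s)=s+\Big\lfloor\frac{N-s}{p}\Big\rfloor+1.$$

**Corollary 2.** *Let $A$ have distinct eigenvalues, and let $r<N$ and $2\le p\le N$. For almost all $B$, the following hold for data sampled from $(A,B)$.*

*(a) Informative data with $q<r$ have $T\ge\min\{\tau(r-q),N-q\}$.*

*(b) For $q=0$, the smallest informative data sets have exactly $T=\tau(r)$ samples.*

*(c) If $q=0$ and a static controller stabilizes all of $\Sigma_{\mathcal P}$, then $T\ge N-p+2$.*

Thus, for $r\ll N/p$, about $N/p$ state samples are needed with up to $r-1$ gradient samples, while one state sample suffices with $r$ of them.

*Proof.* Put $\mathcal K_\ell=\operatorname{im}[B\;AB\;\cdots\;A^{\ell-1}B]$. For almost all $B$,
$$\dim(\mathcal S'+\mathcal K_\ell)=\min\{N,\dim\mathcal S'+\ell p\}\tag{8}$$
holds for all $\ell\ge1$ and each of the finitely many $A$-invariant subspaces $\mathcal S'$. Indeed, each instance is a maximal-rank condition that is met by $B=[b\;A^\ell b\;\cdots\;A^{(p-1)\ell}b]$ with a cyclic vector $b$ of $A$.

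(a) Assume $T+q<N$. By Theorem 1, $s=\dim\mathcal S\ge r-q\ge1$. Some data path with $u_0\ne0$ therefore ends in $\mathcal S$. Take such a path of minimal length $\ell\ge1$. It gives a linear dependence among the columns of $[S\;B\;\cdots\;A^{\ell-1}B]$, so (8) implies $s+\ell p>N$.

We claim that the pairs $(x_j,u_j)$, $j<\ell$, are linearly independent modulo $\mathcal S\times\{0\}$. Otherwise,
$$\sum_{j=0}^ka_j(x_j,u_j)\in\mathcal S\times\{0\}\qquad\text{with }a_k\ne0,\ k<\ell.$$
Here $k\ge1$ because $u_0\ne0$. Extend the path by zeros to negative indices and put
$$(x_i',u_i')=\sum_{j=0}^ka_j(x_{i-k+j},u_{i-k+j}),\qquad0\le i\le k.$$
This is a data path with $u_0'=a_ku_0\ne0$ and $x_k'\in\mathcal S$, which contradicts minimality. Since $\mathcal S\times\{0\}\subseteq\mathcal D$, we conclude that $T\ge\dim\mathcal D\ge s+\ell\ge\tau(s)\ge\tau(r-q)$.

(b) Since $\tau(r)\le N$, part (a) gives the lower bound. Let $\mathcal X_{\rm u}$ be the unstable spectral subspace of $A$, and let $\ell=\tau(r)-r$, so that $r+\ell p>N$. By (8), $\dim\mathcal K_\ell=\min\{N,\ell p\}$ and
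$$\dim(\mathcal K_\ell\cap\mathcal S')=\max\{0,\dim\mathcal K_\ell+\dim\mathcal S'-N\}.$$
This dimension is strictly larger for $\mathcal X_{\rm u}$ than for each of its finitely many proper invariant subspaces. Hence $\mathcal K_\ell$ contains a cyclic vector of $A$ on $\mathcal X_{\rm u}$.

Steer from zero to this vector in $\ell$ steps, and continue for $r$ steps with zero input. These $\tau(r)$ samples give $\mathcal S=\mathcal X_{\rm u}$ and are informative by Theorem 1.

(c) Assume $T<N$, and remove untested input directions as in Section 3.2. With $E=I$, Theorem 2 and (5) give $(C(zI-A)^{-1}B+D)K=0$. Since $K\ne0$, there is an input $u\ne0$ with
$$(0,u)\in\mathcal D,\qquad(A^jBu,0)\in\mathcal D\quad\text{for all }j\ge0.\tag{9}$$
This statement carries over to the original input coordinates.

Let $w_1,\dots,w_N$ be the left eigenvectors of $A$. For almost all $B$, any $p$ of the rows $w_i^{\mathsf T}B$ are linearly independent, so at most $p-1$ of the numbers $w_i^{\mathsf T}Bu$ vanish. The vectors $A^jBu$ then span a space of dimension at least $N-p+1$, and (9) gives $T\ge N-p+2$. ∎

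### 4.2 Active collection of samples

Corollaries 1 and 2 count the samples that certify a controller. Finding such samples is a different task.

**Corollary 3.** *Fix $B$ and a measurable rule that chooses fewer than $N$ state and gradient samples in total, each depending on the earlier responses. For almost all unstable $A$, the collected data are not informative under any spectral prior that contains $\chi_A$.*

A guarantee based on a truncated Krylov iteration therefore needs information beyond eigenvalue enclosures, such as a resolvent bound. A spectral gap is not enough. The proof uses the Gaussian conditioning familiar from query lower bounds [15].

*Proof.* Give $A$ independent standard Gaussian entries. Conditional on the responses so far, $A$ is a nondegenerate Gaussian on the affine space defined by them. We show inductively that, almost surely, the complexifications of $\operatorname{im}X_-$ and $\operatorname{im}Y_-$ contain no eigenvector of $A$ and $A^{\mathsf T}$, respectively.

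Sampling a new state $v\notin\operatorname{im}X_-$ creates an eigenvector only if
$$Av=\mu v+(\mu X_--AX_-)a$$
for some complex $\mu$ and $a$. The right-hand sides lie in a known algebraic set of dimension at most $\operatorname{rank}X_-+1$. The vector $Av$ has a density on a real affine space of dimension $N-\operatorname{rank}Y_-$, which is larger. The event thus has probability zero. Gradient samples are treated symmetrically.

Hence $\mathcal V=\mathcal W=\{0\}$ almost surely, and condition 2 fails. ∎

## 5 Deciding informativity for static feedback

The conditions of Theorem 1 can be decided in polynomial time for rational data. Each subspace in (2) is a linear image of the kernel of a block bidiagonal matrix built from the data. What remains is linear algebra and counting unstable roots of rational polynomials.

Static feedback behaves differently. Löfberg [16] proved that it is NP-hard to decide, for integer matrices $A_0,B_0,C_0$, whether some real $M$ makes $A_0+B_0MC_0$ stable in continuous time; see also [17]. This output feedback problem is contained in ours, although our controllers measure the full state.

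**Theorem 3.** *Given $r$ and rational continuous-time data with $T+q<N$, it is NP-hard to decide whether a static controller stabilizes all models in $\Sigma_{\mathcal P_r}$.*

*Proof.* Let $(A_0,B_0,C_0)$ have $n$ states, $k$ inputs and $l$ outputs. After polynomial-time preprocessing, $C_0$ has full row rank and $A_0$ has a known number $r\ge1$ of unstable eigenvalues. Consider the model with state $x=(\xi,\eta,\omega,\theta)\in\mathbb R^n\times\mathbb R^k\times\mathbb R^l\times\mathbb R^{k+l+1}$, inputs $u_1,u_2\in\mathbb R^k$, and dynamics
$$\xi^+=A_0\xi+B_0u_1,\qquad\eta^+=-\eta+u_1,\qquad\omega^+=-\omega+C_0\xi,\qquad\theta^+=-\theta.$$
It has $r$ unstable eigenvalues. Take state samples on a rational basis of $\mathcal D=\{\theta=0,\ u_2=\eta\}$ and gradient samples on the coordinate vectors of $\omega$. Then $U_-$ has full row rank, and $T+q=n+2k+2l=N-1$. Moreover, $\operatorname{im}E=\{\omega=0\}$, and we may take $Cx+Du=(\theta,u_2-\eta)$.

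Let $u_i=K_ix$ and $A_K=A+BK$. By (5), $G_{\rm cl}=G$ holds if and only if $(z+1)K_2X(z)=K_1X(z)$. Since $zX(z)=E+A_KX(z)$, this is equivalent to
$$K_2E=0,\qquad\big(K_2(A_K+I)-K_1\big)A_K^jE=0\quad\text{for all }j\ge0.$$
The $\omega$-component of $(A_K+I)x$ is $C_0\xi$ for every $K$, so $\operatorname{im}E+A_K\operatorname{im}E=\mathbb R^N$. The conditions therefore say that
$$K_2x=M\omega,\qquad K_1x=MC_0\xi$$
for some $M$. For such a gain, the spectrum of $A_K$ consists of that of $A_0+B_0MC_0$ and copies of $-1$. By Theorem 2, the two decision problems have the same answer. ∎

## 6 Examples

### 6.1 Three state samples without adjoints

Let $N\ge4$, $p=2$, $r=1$ and $q=0$. Suppose that the inputs $(1,0)$, $(0,1)$, $(0,0)$ produce the discrete-time trajectory $0,\ e_2,\ e_1,\ 2e_1$. Then $\mathcal S=\operatorname{span}(e_1)$, and the data are informative. They determine neither the unstable left eigenvector nor the second column of $B$.

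A suitable controller is
$$\zeta^+=s,\qquad u=(s,\zeta),\qquad s=-4e_1^{\mathsf T}x-2\zeta.$$
Indeed, $\xi=x-\zeta e_2$ satisfies $\xi^+=A\xi+\zeta e_1$ for every explaining model. On the invariant subspace $\xi\in\operatorname{span}(e_1)$, the closed loop is the nilpotent matrix $\left[\begin{smallmatrix}2&1\\-4&-2\end{smallmatrix}\right]$. All other closed-loop eigenvalues are the stable eigenvalues of $A$.

No static gain stabilizes all these models. The first inclusion in (9) forces $u$ to be a multiple of $(1,0)$, and the second then fails because $e_2\notin\mathcal Z$.

### 6.2 Sharpness of the range $T+q<N$

Let $N=T+q$ with $T\ge1$. Take an unstable, controllable single-input pair $(A_1,b)$ of order $T$ and a row vector $k$ such that $A_1+bk$ is stable. Put
$$A=\begin{bmatrix}A_1&0\\0&-\frac12I_q\end{bmatrix},\quad B=\begin{bmatrix}b\\0\end{bmatrix},\quad X_-=\begin{bmatrix}I_T\\0\end{bmatrix},\quad U_-=k,\quad Y_-=\begin{bmatrix}0\\I_q\end{bmatrix}.$$
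For every explaining model, the gain $[k\;0]$ gives a block triangular closed loop with diagonal blocks $A_1+bk$ and $-\frac12I_q$. The data are thus informative.

However, $r_{\mathcal W}=0$. Also $\mathcal S=\{0\}$, because $A$ agrees with the stable closed loop on $\mathcal Z$. Condition 2 therefore ceases to be necessary at $T+q=N$.

## 7 Conclusions

With fewer samples than states and prior knowledge only of eigenvalues, stabilization can be guaranteed exactly when the unstable dynamics split into a stabilizable part that is sensed exactly and a part that is actuated exactly. Context-aware controller inference realizes the first mechanism. The second needs no adjoints and, with controller memory, lowers the generic number of state samples from about $N$ to about $N/p$ when $r$ and $p$ are small.

The results concern exact data and time-invariant controllers. They do not address the conditioning of long data paths. They also do not cover periodic feedback such as that of [7], or general nonlinear dynamic feedback such as that of [18]. Extending the characterization to these controller classes remains open.
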